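\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\declaretheorem[name=Definition,sibling=thm,style=definition]{dfn}
\declaretheorem[name=Remark,sibling=thm,style=definition]{rem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}[1]{\mathcal{N}\!\mathcal{N}_{#1}^{\rho}}

\title{A Short Proof of Universal Approximation\\ with Deep Narrow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kidger and Lyons proved that neural networks with $n$ inputs, $m$ outputs, width $n+m+2$ and unrestricted depth are dense in $C(K;\R^m)$, for compact $K\subseteq\R^n$, whenever the activation function is continuous, nonaffine, and has a continuous nonzero derivative at some point. Their proof uses the classical Universal Approximation Theorem for nonpolynomial activation functions, and a separate, longer construction for polynomials. We give one argument, about a page long, that covers both and quotes only the Weierstrass approximation theorem. It rests on the observation that the functions computable with a single working register have a closed linear span that is invariant under multiplication by the coordinates. The argument also gives slightly more: width $n+m+1$ always suffices, and the derivative need only exist and be nonzero at one point.
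\end{abstract}

\section{Introduction}

Our subject is the following theorem of \citet[Theorem 3.2]{KL}.

\begin{thm}[Kidger--Lyons]\label{thm:KL}
Suppose that $\rho\colon\R\to\R$ is continuous and not affine, and that at some point it is continuously differentiable with nonzero derivative. Then for every compact $K\subseteq\R^n$, the feedforward networks with activation function $\rho$, $n$ inputs, $m$ outputs, and any number of hidden layers of width $n+m+2$ are uniformly dense in $C(K;\R^m)$.
\end{thm}

The statement makes no distinction between polynomial and nonpolynomial $\rho$, but the original proof does. For nonpolynomial $\rho$, it takes a shallow network from the classical Universal Approximation Theorem \citep{Cybenko,LLPS,Pinkus} and evaluates its neurons one per layer. For polynomial $\rho$, it first treats $\rho(t)=t^2$. This involves circuits for products, a circuit of width two for reciprocals, and a nested factorisation of the target polynomial. A further simulation then passes from $t^2$ to other polynomials.

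Our aim is a proof that needs no case distinction, no circuits and no shallow theorem. The difficulty in multiplying with a narrow network is finding room for intermediate results, and we avoid it by never multiplying inside the network. The network only adds up functions that can each be computed with one working register. We call these \emph{chains}. Products appear only in the analysis: a coordinate times a chain is a limit of linear combinations of chains, and hence, by linearity, so is every polynomial.

Section \ref{sec:existing} reviews earlier proofs and identifies the ideas we borrow. Section \ref{sec:summary} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:conclusion} concludes.

\section{Existing work}\label{sec:existing}

Several proofs of universality at bounded width apply to smaller classes of activation functions. \citet{Gripenberg} assumes two continuous derivatives near a point where the second is nonzero. \citet{Lu} and \citet{HS} treat the ReLU, the latter at width $n+m$. \citet{PW} give elementary proofs for analytic activation functions, including polynomials.

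For general activation functions, later work builds on the original proof. The approach of \citet{Hwang} through diffeomorphisms invokes the Register Model of Kidger and Lyons. The complex analogue of \citet{GJM} retains both the division into two cases and the appeal to a shallow theorem. The summary of \citet{Shin} records the widths $n+m+1$ for nonpolynomial and $n+m+2$ for polynomial activation functions.

There is little room to lower these widths in general. For continuous monotone activation functions, \citet{CW} show that width $n+m$ is necessary when $n\in\{2,3,4,7,8\}$ and $m\le n$.

When the width is unrestricted, a uniform treatment of nonaffine functions has long been available: extract $t^2$ from $\rho$, obtain products by polarisation, and apply the Stone--Weierstrass Theorem. Results of this kind are due to \citet{dLK}, \citet{Kreinovich} and \citet{Gorban}. The closest to the present work is that of \citet{Ismailov}, who carries out the argument for networks of unrestricted width in which every neuron can read the input. Our chains are networks of that type with one neuron per layer.

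We borrow two devices. The first is to reserve neurons as input and output registers, and to maintain them by approximating the identity, as in \citet[Lemma 4.1 and Proposition 4.2]{KL}. That a derivative at one point is enough for this is used by \citet{GJM}. The second is to mollify $\rho$ and take difference quotients in the weights, as in \citet{LLPS}, \citet{Pinkus} and \citet{Ismailov}. Both are proved below in the form we need. What is new, to our knowledge, is the use of the span of chains and its invariance under multiplication by coordinates. This is what makes the polarisation argument work at bounded width.

\section{Summary of Results}\label{sec:summary}

Throughout, $K\subseteq\R^n$ is compact, and spaces of continuous functions on $K$ carry the uniform norm. We write $x=(x_1,\dots,x_n)$ for the coordinate functions on $K$, and $\rho(s)$ for $\rho\circ s$. On vectors, $\rho$ acts coordinatewise.

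\begin{dfn}
For $n,m,k\ge1$, the class $\NN{n,m,k}$ consists of the maps
\[
A_L\circ\rho\circ A_{L-1}\circ\cdots\circ\rho\circ A_0\colon\R^n\to\R^m,\qquad L\ge1,
\]
in which the $A_j$ are affine and every intermediate space is $\R^k$.
\end{dfn}

We shall prove the following.

\begin{restatable}{thm}{mainthm}\label{thm:main}
Suppose that $\rho\colon\R\to\R$ is continuous and not affine, and that $\rho'(\alpha)$ exists and is nonzero for some $\alpha\in\R$. Then $\NN{n,m,n+m+1}$ is dense in $C(K;\R^m)$.
\end{restatable}

Theorem \ref{thm:KL} follows by adding to each hidden layer a neuron whose outgoing weights are zero. Kidger and Lyons obtain the width $n+m+1$ for nonpolynomial functions and for polynomials with a nondegenerate critical point. Theorem \ref{thm:main} also covers the remaining polynomials, such as $t^3$ and $t^3+t$.

The proof reduces the theorem to a statement about the following functions.

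\begin{dfn}\label{dfn:chain}
A \emph{chain} is an element of $C(K)$ obtained from the zero function by finitely many steps of the two forms
\begin{equation}\label{eq:steps}
s\mapsto as+w\cdot x+c\quad(a,c\in\R,\ w\in\R^n),
\qquad\qquad s\mapsto\rho(s).
\end{equation}
\end{dfn}

\begin{restatable}[Chain Model]{prop}{chainprop}\label{prop:chain}
If $\rho\colon\R\to\R$ is continuous and not affine, then the linear span of the chains is dense in $C(K)$.
\end{restatable}

No derivative of $\rho$ is assumed here. As a result, the proof of Theorem \ref{thm:main} also applies to some nowhere differentiable activation functions; see Section \ref{sec:extension}.

\begin{rem}
Beyond elementary analysis, we use only the Weierstrass approximation theorem: for compact $K\subseteq\R^n$, the real polynomials in $x_1,\dots,x_n$ are dense in $C(K)$.
\end{rem}

\section{Universal approximation}\label{sec:proof}

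\subsection{Preliminaries}

We first check that, in the limit, a layer can apply $\rho$ to one coordinate and leave the others unchanged. Working with the closure of the set of networks saves us from tracking errors through the layers.

\begin{lem}\label{lem:register}
Let $\rho$ be as in Theorem \ref{thm:main}, let $k\ge n$, and let $F$ be the closure of $\NN{n,k,k}$ in $C(K;\R^k)$. Then:
\begin{enumerate}
\item[(i)] $(x,0,\dots,0)\in F$;
\item[(ii)] if $f\in F$ and $A\colon\R^k\to\R^k$ is affine, then $A\circ f\in F$;
\item[(iii)] if $f\in F$, then $(f_1,\dots,f_{k-1},\rho(f_k))\in F$.
\end{enumerate}
\end{lem}

\begin{proof}
A network followed by an affine map, or by $\rho$ in every coordinate, is again a network. These maps are uniformly continuous on bounded sets, so composing with them preserves uniform convergence on $K$. Hence $F$ is stable under both operations, which gives (ii).

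By the definition of the derivative,
\begin{equation}\label{eq:identity}
\iota_h(t):=\frac{\rho(\alpha+ht)-\rho(\alpha)}{h\rho'(\alpha)}\longrightarrow t\qquad\text{as }h\to0,
\end{equation}
uniformly for $t$ in bounded sets. The map $(\iota_h(x_1),\dots,\iota_h(x_n),0,\dots,0)$ is a network with one hidden layer. For $f\in F$, the map $(\iota_h(f_1),\dots,\iota_h(f_{k-1}),\rho(f_k))$ arises from $f$ by applying an affine map, then $\rho$, then another affine map. So both lie in $F$, and letting $h\to0$ gives (i) and (iii).
\end{proof}

\subsection{Chain Model}

\chainprop*

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Let $W\subseteq C(K)$ be the closed linear span of the chains.

We begin by smoothing $\rho$. Take a smooth function $\varphi$ supported in $[-1,1]$ with integral one, and for $\delta>0$ put
\[
g_\delta(t)=\int_{-1}^{1}\rho(t+\delta u)\,\varphi(u)\,\mathrm{d}u.
\]
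These functions are smooth, and converge pointwise to $\rho$ as $\delta\to0$. A pointwise limit of affine functions is affine, so we can fix $g=g_\delta$ and $b\in\R$ with $g''(b)\ne0$. Moreover,
\begin{equation}\label{eq:smooth}
g(s)\in W\quad\text{for every chain }s.
\end{equation}
Indeed, the Riemann sums for $g(s)$ are linear combinations of the chains $\rho(s+\delta u)$. They converge uniformly on $K$, because the integrand is uniformly continuous on $K\times[-1,1]$.

Now let $s$ be a chain and let $1\le i\le n$. Taylor expansion at $b$, together with the identity $(s+x_i)^2-s^2-x_i^2=2x_is$, gives
\begin{equation}\label{eq:key}
\frac{g(b+hs+hx_i)-g(b+hs)-g(b+hx_i)+g(b)}{h^2\,g''(b)}=x_is+O(h)
\end{equation}
as $h\to0$, uniformly on $K$ since $s$ and $x_i$ are bounded. All four arguments of $g$ are chains, so the left side belongs to $W$ by \eqref{eq:smooth}. Therefore $x_is\in W$.

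Multiplication by $x_i$ is linear and continuous on $C(K)$, so it follows that $x_iW\subseteq W$. The constant $1$ is a chain, so $W$ contains every monomial and hence every polynomial. By the Weierstrass theorem, $W=C(K)$.
\end{proof}

\begin{rem}
The usual polarisation argument shows that a space is an algebra, by applying $\rho$ to sums of functions already constructed. Each level of nesting then needs somewhere to keep its own partial sum, so this gives no bound on the width. In \eqref{eq:key}, one factor is a coordinate, which costs no extra storage, and the other is a single chain. Sums are handled afterwards by linearity, so $\rho$ is only ever applied to a chain.
\end{rem}

\subsection{Key result}

It remains to compute chains one at a time and add them up.

\mainthm*

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be as in Lemma \ref{lem:register}, with $k=n+m+1$. Write $\R^k=\R^n\times\R^m\times\R$; the three factors will hold the input, a running total and the current chain. The set
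\[
Y=\{y\in C(K;\R^m):(x,y,0)\in F\}
\]
is closed, and it contains $0$ by (i).

Let $y\in Y$. By (ii) and (iii), the set of $s\in C(K)$ with $(x,y,s)\in F$ is stable under both steps in \eqref{eq:steps}. It contains $0$, so it contains every chain. For any chain $s$ and any $v\in\R^m$, one more affine map takes $(x,y,s)$ to $(x,y+sv,0)$. Thus $y+sv\in Y$.

By induction, $Y$ contains every finite sum $\sum_j s_jv_j$ with $s_j$ a chain and $v_j\in\R^m$. These sums are dense in $C(K;\R^m)$, by Proposition \ref{prop:chain} applied to each component. Hence $Y=C(K;\R^m)$.

So for every $y\in C(K;\R^m)$, the map $(x,y,0)$ is a uniform limit of networks in $\NN{n,k,k}$. Keeping only their $m$ middle outputs gives networks in $\NN{n,m,k}$ that converge uniformly to $y$.
\end{proof}

\begin{rem}
The construction recomputes intermediate results instead of storing them, and it pays for this in depth. For $\rho(t)=t^2$, for example, \eqref{eq:key} can be replaced by the exact identity $4x_is=\rho(s+x_i)-\rho(s-x_i)$, which expands a monomial of degree $d\ge1$ into $2^{d-1}$ chains. Like Theorem \ref{thm:KL}, our result makes no claim about depth.
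\end{rem}

\subsection{Extension to nondifferentiable activation functions}\label{sec:extension}

The derivative of $\rho$ was used only in \eqref{eq:identity}, and any other approximation of the identity by one neuron serves as well.

\begin{prop}\label{prop:rough}
Suppose that $\rho\colon\R\to\R$ is continuous and not affine, and that some sequence of functions $t\mapsto c_j\rho(a_jt+b_j)+d_j$ converges to the identity uniformly on bounded sets. Then $\NN{n,m,n+m+1}$ is dense in $C(K;\R^m)$.
\end{prop}

\begin{proof}
Use this sequence in place of $\iota_h$ in the proof of Lemma \ref{lem:register}. The proofs of Proposition \ref{prop:chain} and Theorem \ref{thm:main} are unchanged.
\end{proof}

This recovers the nowhere differentiable example of \citet{KL}, namely $\rho(t)=\sin t+q(t)\mathrm{e}^{-t}$ with $q$ bounded, continuous and nowhere differentiable. For that function,
\[
j\rho(2\pi j+t/j)=j\sin(t/j)+O(j\mathrm{e}^{-2\pi j})\longrightarrow t
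\]
as the integer $j$ tends to infinity, uniformly on bounded sets.

\section{Conclusion}\label{sec:conclusion}

The Kidger--Lyons theorem follows from two facts. Networks of width $n+m+1$ can approximate sums of chains, and the closed span of the chains is invariant under multiplication by coordinates. Given continuity of $\rho$, each remaining hypothesis is used once: the nonzero derivative maintains the registers (Lemma \ref{lem:register}), and nonaffineness supplies the invariance (Proposition \ref{prop:chain}).

The classical proof for shallow networks needs nonzero derivatives of every order from the mollified activation function, which rules out polynomials. Here one second derivative is used repeatedly. Polynomials therefore need neither a separate construction nor an extra neuron (Theorem \ref{thm:main}).

\begin{thebibliography}{99}

\bibitem[Chu and Weinkove(2026)]{CW}
B.~Chu and B.~Weinkove.
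The minimal width of neural networks and immersions of real projective space.
arXiv:2610.20229, 2026.

\bibitem[Cybenko(1989)]{Cybenko}
G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
\emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem[de Leeuw and Katznelson(1963)]{dLK}
K.~de Leeuw and Y.~Katznelson.
Functions that operate on non-self-adjoint algebras.
\emph{Journal d'Analyse Math\'ematique}, 11:207--219, 1963.

\bibitem[Geuchen et~al.(2023)]{GJM}
P.~Geuchen, T.~Jahn and H.~Matt.
Universal approximation with complex-valued deep narrow neural networks.
arXiv:2305.16910, 2023.

\bibitem[Gorban(1998)]{Gorban}
A.~N. Gorban.
Approximation of continuous functions of several variables by an arbitrary nonlinear continuous function of one variable, linear functions, and their superpositions.
\emph{Applied Mathematics Letters}, 11(3):45--49, 1998.

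\bibitem[Gripenberg(2003)]{Gripenberg}
G.~Gripenberg.
Approximation by neural networks with a bounded number of nodes at each level.
\emph{Journal of Approximation Theory}, 122:260--266, 2003.

\bibitem[Hanin and Sellke(2017)]{HS}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem[Hwang(2023)]{Hwang}
G.~Hwang.
Minimum width for deep, narrow MLP: a diffeomorphism approach.
arXiv:2308.15873, 2023.

\bibitem[Ismailov(2026)]{Ismailov}
V.~Ismailov.
Universal approximation theorem for input-connected multilayer perceptrons.
arXiv:2601.14026, 2026.

\bibitem[Kidger and Lyons(2020)]{KL}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \emph{Conference on Learning Theory}, PMLR 125:2306--2327, 2020. arXiv:1905.08539.

\bibitem[Kreinovich(1991)]{Kreinovich}
V.~Kreinovich.
Arbitrary nonlinearity is sufficient to represent all functions by neural networks: a theorem.
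\emph{Neural Networks}, 4:381--383, 1991.

\bibitem[Leshno et~al.(1993)]{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Lu et~al.(2017)]{Lu}
Z.~Lu, H.~Pu, F.~Wang, Z.~Hu and L.~Wang.
The expressive power of neural networks: a view from the width.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Park and Wojtowytsch(2022)]{PW}
J.~Park and S.~Wojtowytsch.
Qualitative neural network approximation over $\mathbb{R}$ and $\mathbb{C}$: elementary proofs for analytic and polynomial activation.
arXiv:2203.13410, 2022.

\bibitem[Pinkus(1999)]{Pinkus}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
\emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[Shin et~al.(2025)]{Shin}
J.~Shin, N.~Kim, G.~Hwang and S.~Park.
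Minimum width for universal approximation using squashable activation functions.
In \emph{International Conference on Machine Learning}, PMLR 267:55096--55121, 2025. arXiv:2504.07371.

\end{thebibliography}

\end{document}
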